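# A Critical Temperature for a Critical Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive grammar of Lin and Tegmark generates text whose mutual information decays with distance like $d^{-k_1}$, as in a magnet at its critical point. We ask whether such a language has a critical temperature. We raise the probability of every sentence to the power $1/T$ and find the phase diagram for the binary symmetric grammar with any branching factor. If $k_1\ge4$, the exponent does not depend on $T$. If $k_1<2$, any cooling lowers it. If $2<k_1<4$, there is a phase transition at a temperature $T_c<1/2$: the exponent equals $k_1$ for all $T>T_c$ and is less than $4-k_1$ for all $T\le T_c$. Just above $T_c$, the slow decay survives to distances at least $\exp(c/\sqrt{T-T_c})$, and a solvable case shows that this Kosterlitz–Thouless form is sharp. The main tool is a Griffiths inequality for a non-integer number of replicas of a tree.

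## I. Introduction

A magnet has power-law correlations at its critical temperature and loses them when heated. Lin and Tegmark [1] measured similar power laws in the mutual information between symbols of text, music and DNA. They proved that a recursive grammar can produce them while a hidden Markov model cannot, and they called such languages critical. Their grammar, however, comes with no temperature. Does a critical language have a critical temperature, and does it sit at that temperature?

Any distribution $P$ on sentences can be given a temperature by treating $-\log P$ as an energy, which replaces $P$ by a multiple of $P^{1/T}$. This requires no choice of hidden variables or reading order. It is used to test biological data for criticality [2] and to sample from language models [3].

The closest earlier results are numerical. Stéphan, Misguich and Pasquier [4] applied this construction to a line through the critical two-dimensional Ising model, the system with which Lin and Tegmark compare their data, and found a discontinuity at $T=1$. Transitions under other temperature parameters have been reported for trained language models [5] and for a context-sensitive grammar [6]. For grammars on a fixed tree, Kühn and Rosenow [7] tempered each next-token distribution and saw a smoothly varying exponent with no sign of a transition. As they point out, that procedure differs from tempering whole sentences.

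We prove that tempering whole sentences does produce a transition, already in the simplest grammar of [1]. Section II relates the exponent to how much a sentence remembers of its root symbol. Section III gives the phase diagram and the crossover length, and Section IV interprets them. The proofs are in the appendices.

## II. Memory changes the exponent

Fix an integer $q\ge2$ and $0<\lambda<1$. Start from a uniformly random root symbol $\pm1$. Replace each symbol by $q$ symbols, each independently equal to its parent with probability $(1+\lambda)/2$. After $N$ generations this gives a sentence $x$ of length $q^N$, with probability $P_N(x)$. The *language at temperature* $T=1/\beta$ is

$$P_{N,T}(x)=\frac{P_N(x)^\beta}{\sum_{x'}P_N(x')^\beta}.$$

The hidden symbols are summed out before the power is taken. Tempering whole derivations would merely replace $\lambda$ by $\tanh(\beta\operatorname{artanh}\lambda)$, with no transition.

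As in the sliding-window measurements of [1], let $I(d)$ be the mutual information in nats between $x_i$ and $x_{i+d}$, with $i$ uniform on $\{1,\dots,q^N-d\}$. Both symbols are unbiased, so the rational mutual information of [1] is $I_R=\langle x_ix_{i+d}\rangle^2$, and $I_R/2\le I\le I_R$.

All our estimates of $I(d)$ are uniform over $N$ with $q^N>d$. We write $\asymp$ for equality up to positive constant factors, and say that the exponent is $k(T)$ if $I(d)=d^{-k(T)+o(1)}$. At $T=1$ the exponent is [1]

$$k_1=4\log_q(1/\lambda).$$

Thus $k_1=4$ means $q\lambda=1$, and $k_1=2$ means $q\lambda^2=1$.

Let $m(x)$ be the posterior mean of the root symbol given $x$, computed from the original grammar. Let $M_N$ be the average of $m(x)^2$ under $P_{N,T}$. We call the language *forgetful* at $T$ if $M_N\to0$, and *retentive* otherwise. At $T=1$ this is the reconstruction problem on a tree, and the language is retentive exactly when $k_1<2$ [8, 9]. Gaitonde et al. [10] study generation with a bounded context in that regime.

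**Theorem 1:** (a) If the language is forgetful at $T$, then $k(T)=k_1$. If also $k_1>2$, then $I(d)\asymp d^{-k_1}$.

(b) If it is retentive at $T<1$, then $M_N$ has a positive limit, the exponent exists, and

$$0<k(T)<\min(k_1,\,4-k_1).$$

To see why memory matters, take $q=2$. Suppose the two halves $x,x'$ of a sentence have posterior means $m,m'$, and put $t=\lambda m$ and $t'=\lambda m'$. Then

$$P_{n+1}(xx')=P_n(x)P_n(x')(1+tt'),\qquad m(xx')=\frac{t+t'}{1+tt'}.\tag{1}$$

Cooling raises the coupling $1+tt'$ to the power $\beta$. If large blocks forget their roots, this coupling is weak at large scales, and strengthening it changes the amplitude of the power law but not its exponent. If they remember, every scale is affected by a comparable amount, and the exponent moves.

The number $4-k_1$ also has a short explanation. Each of the $q^n$ symbols of a block influences $m$ by at most about $\lambda^n$. If its correlation with $m$ is $\gamma^n$, we expect $M_n\lesssim(q\lambda\gamma)^n$. Memory then requires $\gamma\ge1/(q\lambda)$, while $k=4\log_q(1/\gamma)$. For integer $\beta$, the model is an Ising ferromagnet on $\beta$ trees glued along their leaves, and this is the reasoning behind the Simon–Lieb inequality [11]. Appendices A–C prove the theorem for real $\beta$.

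## III. A phase transition from cooling

### A. The phase diagram

**Theorem 2:** For every $q\ge2$:

(a) If $k_1\ge4$, the language is forgetful at every temperature.

(b) If $2<k_1<4$, there is a $T_c\in(0,1/2)$ such that it is forgetful for $T>T_c$ and retentive for $T\le T_c$. Moreover, $T_c\to1/2$ as $k_1\downarrow2$.

(c) If $k_1=2$, it is forgetful exactly when $T\ge1/2$.

(d) If $k_1<2$, it is retentive at every temperature.

Whenever $k_1<4$, there are $c,C>0$ with $k(T)\le Ce^{-c/T}$ for small $T$.

In case (b), Theorem 1 shows that the exponent is constant down to $T_c$ and then jumps by more than $2(k_1-2)$. No temperature gives an exponent in $[4-k_1,k_1)$. The correlations are summable in $d$ above $T_c$ and are not summable at or below it.

The main difficulty is to show that further cooling cannot destroy memory. For an integer number of glued trees, monotonicity comes from the Griffiths inequalities [12], whose proof uses expansions with nonnegative coefficients. When $\beta$ is not an integer, the expansion of $(1+tt')^\beta$ has negative ones. Appendix B replaces the expansion by a condition on Wronskians that works for every real $\beta\ge1$. Appendix D then proves Theorem 2.

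### B. Two solvable temperatures

Take $q=2$ and put $s_n=\lambda^2M_n$, so that $s_0=\lambda^2$. Equation (1) gives

$$s_{n+1}=\lambda^2\,\frac{\langle(t+t')^2(1+tt')^{\beta-2}\rangle}{\langle(1+tt')^\beta\rangle},$$

where $t,t'$ are independent and symmetric with variance $s_n$. At $\beta=2$ and $\beta=3$ the right side depends only on $s_n$.

At $T=1/2$ we have $s_{n+1}=2\lambda^2s_n/(1+s_n^2)$. Memory appears continuously at $2\lambda^2=1$, and beyond that point Appendix C gives

$$k(1/2)=4\log_2\frac{2\lambda}{1+\sqrt{2\lambda^2-1}}.\tag{2}$$

For the grammar simulated in [1], which has $\lambda=0.8$, halving the temperature lowers the exponent from about $1.29$ to about $0.26$.

At $T=1/3$ we have

$$s_{n+1}=\Phi(s_n),\qquad \Phi(s)=\frac{2\lambda^2s(1+s)}{1+3s^2}.\tag{3}$$

Memory now appears discontinuously, at $\lambda^2=2\sqrt3-3$, where $\Phi$ acquires a double fixed point. A similar change beyond two replicas occurs in Sherrington's mean-field replica magnets [13]. For this value of $\lambda$, the critical temperature is exactly $1/3$ (Theorem 3), and the exponent jumps there from about $2.215$ to about $0.896$.

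### C. The crossover length

Just above $T_c$, the true exponent $k_1$ is visible only at enormous distances.

**Theorem 3:** Let $2<k_1<4$ and $k>k(T_c)$. There is a $c>0$ such that, for $T_c<T<T_c+c$,

$$I(d)\ge c\,d^{-k}\quad\text{for all }d\le\exp\big(c/\sqrt{T-T_c}\big).$$

If $q=2$ and $\lambda^2=2\sqrt3-3$, then $T_c=1/3$, and there is a $C$ such that, for $1/3<T\le1/2$,

$$I(d)\le\exp\big(C/\sqrt{T-T_c}\big)\,d^{-k_1}\quad\text{for all }d.$$

The second bound shows that the square root in the first cannot be improved in general.

A map that misses a double fixed point by $\varepsilon$ takes about $\varepsilon^{-1/2}$ steps to pass it, and here each step multiplies the distance by $q$. This gives the Kosterlitz–Thouless form of the length [14], by a mechanism familiar from hierarchical networks [15] and field theory [16]. Our recursion acts on probability distributions. Appendix E uses the Griffiths inequality to control it near the fixed point by a single number.

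## IV. Discussion

### A. Connection to spin glasses

The recursion of Appendix A has the form of the one-step replica symmetry breaking cavity equation [17], with $\beta$ as the Parisi parameter. Mézard and Montanari [18] identified the case $\beta=1$ with reconstruction, and $\beta=0$ is the tree spin glass of [19]. In both cases the threshold is $q\lambda^2=1$. Theorem 2 shows that it remains the threshold for every real $0<\beta\le2$ and for no $\beta>2$. To our knowledge, this statement, the monotonicity in real $\beta$, and the consequences for the mutual information are new.

### B. What a power law says about criticality

For this grammar we can now answer three questions.

1. *Does a power law mean that the language sits at a transition?* No. If $k_1>2$, the exponent is the same at every temperature from $1/2$ to infinity.
2. *Can a fixed hierarchy have a transition at all?* Yes. It separates two power laws, and it comes from summing over the many derivations of each sentence.
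3. *What does the measured exponent predict?* It alone determines which case of Theorem 2 applies. The boundaries $2$ and $4$ do not depend on the branching factor.

Several things remain open. We have not determined the exponent for $T>1$ when $k_1<2$, or excluded further singularities below $T_c$. The matching upper bound on the crossover length is proved for one grammar only. Larger alphabets would need a substitute for Appendix B.

## Appendix A: Reduction to a recursion

In this appendix $\beta>0$ is arbitrary, and all constants are uniform for $(\lambda,\beta)$ in compact subsets of $(0,1)\times(0,\infty)$. Measures are symmetric and compactly supported, and $*$ denotes convolution.

### 1. Messages

Put $J=\operatorname{artanh}\lambda$, $U=[-J,J]$, and

$$\psi(h)=\operatorname{artanh}(\lambda\tanh h),\qquad w(h)=\frac{\cosh h}{\cosh\psi(h)}=\sqrt{1+(1-\lambda^2)\sinh^2h}.$$

Then $\psi'=\lambda/w^2$, and $w$ is strictly increasing in $|h|$.

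Give each leaf $v$ the message $u_v=Jx_v$. At an internal node, let $h_v$ be the sum of the children's messages and put $u_v=\psi(h_v)$. For $\alpha=\pm1$,

$$\sum_{\tau=\pm1}\tfrac12(1+\lambda\alpha\tau)e^{\tau h}=w(h)e^{\alpha\psi(h)}.$$

Summing out the hidden symbols from the leaves to the root $o$ therefore gives

$$P_N(x)\propto\cosh u_o\prod_{v\text{ internal}}w(h_v),\qquad\lambda m(x)=\tanh u_o.\tag{A1}$$

For a function $f$ on $U$, define $Ef(h)=w(h)^\beta f(\psi(h))$ on $\mathbb R$. For a probability measure $\rho$ on $U$, put $z=\int w^\beta\,d\rho^{*q}$, and define a probability measure $R\rho$ and an operator $K_\rho$ by

$$\int f\,d(R\rho)=\frac1z\int Ef\,d\rho^{*q},\qquad K_\rho f=\frac1z\,(Ef)*\rho^{*(q-1)}.$$

Note that $\int K_\rho f\,d\rho=\int f\,d(R\rho)$. Let $\rho_0=(\delta_J+\delta_{-J})/2$, $\rho_{n+1}=R\rho_n$ and $K_n=K_{\rho_n}$.

Let $Q_n$ be the law on sentences of length $q^n$ proportional to $\prod_vw(h_v)^\beta$. By induction, $u_o$ has law $\rho_n$ under $Q_n$, and for odd $f$ and any leaf $i$,

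$$\Lambda_n(f):=\langle x_if(u_o)\rangle_{Q_n}=(K_0K_1\cdots K_{n-1}f)(J).$$

The functions $g_j=\cosh^\beta\cdot\tanh^j$ satisfy $Eg_j=\lambda^jg_j$. Define

$$s(\rho)=\frac{\int g_2\,d\rho}{\int g_0\,d\rho}\asymp\int u^2\,d\rho,\qquad r(\rho)=\frac{\int g_4\,d\rho}{\int g_0\,d\rho}.$$

Then $s^2\le r\le s$. By (A1), $s_n:=s(\rho_n)=\lambda^2M_n$. So the language is forgetful exactly when $\rho_n\to\delta_0$ weakly.

Let $\mathcal G$ be the class of functions $g_0*\nu$, with $\nu$ a nonzero finite positive measure. The identity

$$w(h)\cosh(\psi(h)+b)=\cosh h\cosh b+\lambda\sinh h\sinh b=w(b)\cosh(h+\psi(b))\tag{A2}$$

shows that $E$ preserves $\mathcal G$. So does convolution with a probability measure. Since

$$g_0''=\beta g_0+\beta(\beta-1)g_2,\tag{A3}$$

every $G\in\mathcal G$ has $G''/G$ between $\beta$ and $\beta^2$. Also $|G'|\le\beta G$.

### 2. The mutual information

Both $E$ and convolution preserve odd nondecreasing functions. Hence $K_\rho$ does too, and

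$$\Lambda_n(f)\ge0\quad\text{for odd nondecreasing }f.\tag{A4}$$

Put $a_n=\Lambda_n(g_1)$. We have $g_1'=\cosh^{\beta-2}\cdot(1+\beta\sinh^2)>0$. So (A4) gives $\Lambda_n(f)\asymp a_n$ whenever $f$ is odd and $f'\asymp1$ on $U$.

**Lemma 1:** We have $a_{n+1}/a_n=\lambda e^{O(s_n)}$. For $q^n\le d<q^{n+1}$,

$$c\,a_n^4\le I(d)\le C\sup_{l\ge n}a_l^4.$$

*Proof.* We have $(K_ng_1)'=\lambda z^{-1}g_1'*\rho_n^{*(q-1)}$. On $U$, its ratio to $\lambda g_1'$ lies between positive constants. By symmetry and Taylor's theorem, that ratio is also $1+O(s_n)$. Applying (A4) to $K_ng_1-\lambda e^{-Cs_n}g_1$ and to $\lambda e^{Cs_n}g_1-K_ng_1$ gives the first claim.

Let leaves $i,j$ have their nearest common ancestor at height $l+1$. By (A1), the $q$ blocks below it have law $Q_l^{\otimes q}$ reweighted by

$$(EK_{l+1}\cdots K_{N-1}g_0)(u_1+\dots+u_q).$$

Summing out the blocks containing neither leaf leaves a weight $G(u+u')$ with $G\in\mathcal G$. Normalize $G(0)=1$, so that $G\asymp G''\asymp1$ on $[-2J,2J]$.

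Only the part of the weight that is odd in each variable contributes to the numerator of $\langle x_ix_j\rangle$. This part is

$$H(u,u')=\tfrac12[G(u+u')-G(u-u')],$$

and $\partial_u\partial_{u'}H\asymp1$. Applying $\Lambda_l$ in $u'$ gives an odd function of $u$ with derivative $\asymp a_l$. Applying it again gives $\langle x_ix_j\rangle\asymp a_l^2$.

Every pair at distance $d$ has $l\ge n$, and at least half of them have $l\le n+1$. Since $a_{n+1}\asymp a_n$, averaging and squaring finishes the proof. ∎

### 3. Weak memory

**Lemma 2:** With $s=s(\rho)$ and $r=r(\rho)$, we have $s(R\rho)\ge cs$ and

$$s(R\rho)=q\lambda^2s\,[1+(q-1)(\beta-2)s+O(r)],\qquad r(R\rho)=q\lambda^4r+O(s^2).$$

*Proof.* The first claim holds because $w^\beta\asymp1$ and $|\psi(h)|\asymp|h|$ on $[-qJ,qJ]$.

The numbers $s$ and $r$ are the second and fourth moments of $t=\tanh u$ after reweighting by $g_0$. Convolving two measures combines independent $t_1,t_2$ into $(t_1+t_2)/(1+t_1t_2)$, with weight $(1+t_1t_2)^\beta$. Put $p=t_1^2t_2^2$. Averaging over signs, with $|t_1t_2|$ bounded away from $1$, gives

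$$\begin{aligned}
(1+t_1t_2)^\beta&\to1+O(p),\\
(t_1+t_2)^2(1+t_1t_2)^{\beta-2}&\to(t_1^2+t_2^2)(1+O(p))+2(\beta-2)p,\\
(t_1+t_2)^4(1+t_1t_2)^{\beta-4}&\to t_1^4+t_2^4+O(p).
\end{aligned}$$

Using $s^2\le r$, induction on $j\le q$ yields

$$s(\rho^{*j})=js+j(j-1)(\beta-2)s^2+O(sr),\qquad r(\rho^{*j})=jr+O(s^2).$$

Take $j=q$ and use $Eg_i=\lambda^ig_i$. ∎

*Proof of Theorem 1(a).* If $s_n\to0$, Lemma 1 gives $a_n=\lambda^{n+o(n)}$, so $k(T)=k_1$. If also $q\lambda^2<1$, Lemma 2 makes $s_n$ summable, so $a_n\asymp\lambda^n$. ∎

## Appendix B: A Griffiths inequality for real replica number

Let $\beta\ge1$. We use Chebyshev's inequality: two nondecreasing functions of one real random variable have nonnegative covariance.

Call a pair $(F,G)$ *admissible*, on $U$ or on $\mathbb R$, if $G\in\mathcal G$, $F$ is even and $C^2$, and

$$F''G-FG''\ge0.$$

Equivalently, the odd function $W=F'G-FG'$ is nondecreasing. Since $(F/G)'=W/G^2$, the ratio $F/G$ is then nondecreasing in $|u|$. For $j\ge1$ the pair $(g_{2j},g_0)$ is admissible, because its Wronskian is $2j\cosh^{2\beta-2}\cdot\tanh^{2j-1}$.

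**Lemma 3:** If $(F,G)$ is admissible on $U$, then $(EF,EG)$ is admissible on $\mathbb R$. If $(F,G)$ is admissible on $\mathbb R$, so is $(F*\nu,G*\nu)$ for every probability measure $\nu$.

*Proof.* The Wronskian of $(EF,EG)$ is

$$w^{2\beta}\psi'\cdot(W\circ\psi)=\lambda w^{2\beta-2}\cdot(W\circ\psi),\tag{B1}$$

which is nondecreasing because $\beta\ge1$.

For convolution, suppose first that $V=G''/G$ is nondecreasing in $|h|$. Fix $u$, and let $\langle\cdot\rangle$ average over $h=u+b$ with weight $G(u+b)\,\nu(db)$. Both $V$ and $F/G$ are nondecreasing in $|h|$. Hence, at the point $u$,

$$\frac{(F*\nu)''}{G*\nu}=\Big\langle\frac{F''}G\Big\rangle\ge\Big\langle V\frac FG\Big\rangle\ge\langle V\rangle\Big\langle\frac FG\Big\rangle=\frac{(G*\nu)''\,(F*\nu)}{(G*\nu)^2}.\tag{B2}$$

This is the required inequality.

It remains to check the supposition. It holds for $G=g_0$ by (A3). So (B2) shows that $(g_2*\nu,g_0*\nu)$ is admissible for every $\nu$. For a general $G=g_0*\nu$, equation (A3) gives $V=\beta+\beta(\beta-1)(g_2*\nu)/G$, which is therefore nondecreasing in $|h|$. ∎

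For probability measures on $U$, write $\rho\succeq_\beta\rho'$ if

$$\frac{\int F\,d\rho}{\int G\,d\rho}\ge\frac{\int F\,d\rho'}{\int G\,d\rho'}$$

for every pair admissible on $U$. This relation is transitive, and $\rho_0\succeq_\beta\rho$ for every $\rho$.

**Lemma 4:** (a) $R$ preserves $\succeq_\beta$.

(b) The sequence $\rho_n$ decreases in this order and converges weakly to a fixed point $\rho_*$ of $R$. In particular, $s_n$ is nonincreasing.

(c) If $0<\beta'\le\beta$, then $R_\beta\rho\succeq_\beta R_{\beta'}\rho$ and $\rho_n^{(\beta)}\succeq_\beta\rho_n^{(\beta')}$. Thus forgetfulness at $\beta$ implies forgetfulness at $\beta'$.

*Proof.* (a) In the ratio $\int EF\,d\rho^{*q}\big/\int EG\,d\rho^{*q}$, replace the factors $\rho$ by $\rho'$ one at a time. By Lemma 3, convolving $(EF,EG)$ with the other $q-1$ factors gives an admissible pair. So no replacement increases the ratio.

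(b) Apply (a) repeatedly to $\rho_0\succeq_\beta\rho_1$. Testing with $(g_{2j},g_0)$ shows that all moments of $\tanh u$ under the reweighted measures converge. This gives weak convergence, and $R$ is weakly continuous.

(c) The measure $R_{\beta'}\rho$ is $R_\beta\rho$ reweighted by $w(\psi^{-1}(u))^{\beta'-\beta}$, which is nonincreasing in $|u|$. Chebyshev's inequality under $G\,d(R_\beta\rho)$ gives the first claim. The second follows by induction using (a). ∎

## Appendix C: The exponent of a retentive language

Let $\beta>1$ and $\rho_*\ne\delta_0$. Put $K=K_{\rho_*}$ and $G_*=g_0*\rho_*^{*q}$. By (A2) and the fixed-point equation, $EG_*=z\,g_0*\rho_*$. Hence

$$KG_*=G_*,\qquad\int Kf\,d\rho_*=\int f\,d\rho_*.$$

### 1. Two eigenfunctions

**Lemma 5:** There are $\gamma,\mu>0$ and analytic functions $f_*$ (odd) and $F_*$ (even) with $Kf_*=\gamma f_*$, $KF_*=\mu F_*$ and $\int F_*\,d\rho_*=0$, such that on $U$

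$$f_*'>0,\qquad F_*''G_*-F_*G_*''>0.$$

*Proof.* We use the Krein–Rutman theorem [20] in the following form. Let $\mathcal C$ be a closed convex cone in a real Banach space, with nonempty interior and containing no line. A compact operator mapping $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$ has an eigenvector in $\mathcal C$ with positive eigenvalue.

The function $\tanh$ maps the strip $|\operatorname{Im}u|<\pi/4$ conformally onto the unit disc. Fix $\lambda<\lambda'<1$, and let $\Omega$ be the part of the strip where $|\tanh u|<\lambda'$. Let $X$ consist of the functions analytic on $\Omega$, continuous on its closure and real on the real axis, with the supremum norm.

The map $\psi$ sends the strip into $\Omega$, and $w^2$ has positive real part on the strip. So $Kf$ is analytic on the whole strip, and bounded on each compact subset by a multiple of $\|f\|$. By Montel's theorem, $K$ is compact on $X$.

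Consider two invariant subspaces:

- the odd functions, with $Lf=f'$;
- the even functions with $\int f\,d\rho_*=0$, with $Lf=f''G_*-fG_*''$.

In each, $\{Lf\ge0\text{ on }U\}$ is a closed cone containing no line, and any $f$ with $Lf>0$ on $U$ is interior. Examples are $f=u$ in the odd case, and $\cosh(2\beta u)$ minus a multiple of $G_*$ in the even case.

Let $f\ne0$ be in the cone. In the odd case, $f$ is strictly increasing by analyticity, so $(Ef)'(h)>0$ for $h\ne0$. In the even case, $W$ is strictly increasing, so (B1) has positive derivative for $h\ne0$, because $\beta>1$. The measure $\rho_*^{*(q-1)}$ is not a point mass. So after convolution, using (B2) in the even case, we get $L(Kf)>0$ throughout $U$. The Krein–Rutman theorem now gives both eigenfunctions, with the stated strict inequalities. ∎

### 2. Proof of Theorem 1(b)

The positive limit of $M_N$ comes from Lemma 4. Weak convergence gives $(K_nf_*)'\to\gamma f_*'$ uniformly on $U$. By (A4), $\Lambda_{n+1}(f_*)/\Lambda_n(f_*)\to\gamma$, so $a_n^{1/n}\to\gamma$. By Lemma 1, it suffices to prove

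$$\max\big(\lambda,\,1/(q\lambda)\big)<\gamma<1,$$

and then $k(T)=4\log_q(1/\gamma)$.

*The bound $\gamma<1$.* Draw $u_1,\dots,u_q$ from $\rho_*^{\otimes q}$ reweighted by $w(h)^\beta$, where $h=\sum u_i$. Then $\psi(h)$ has law $\rho_*$. Integrating $\operatorname{sgn}(u)Kf_*(u)$ against $\rho_*$ gives

$$\gamma=\frac{\langle\operatorname{sgn}(u_1h)\,|f_*(\psi(h))|\rangle}{\langle|f_*(\psi(h))|\rangle}.\tag{C1}$$

The variable $|u|$ is not constant under $\rho_*$. Otherwise $|h|$, and hence $|\psi(h)|$, would take at least two values. So for some $b\ge0$, the event that $-b\le u_1\le0$ and $u_2,\dots,u_q>b$ has positive probability. On this event $h>0$ and $u_1h\le0$, which gives $\gamma<1$.

*The bound $\gamma>1/(q\lambda)$.* Since $|\psi(h)|<\lambda|h|$ for $h\ne0$,

$$\int uf_*\,d\rho_*=\frac1z\int\psi\,Ef_*\,d\rho_*^{*q}<\frac\lambda z\int h\,Ef_*\,d\rho_*^{*q}=q\lambda\int u\,Kf_*\,d\rho_*=q\lambda\gamma\int uf_*\,d\rho_*.$$

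*The bound $\gamma>\lambda$.* Let $g=G_*'$, which is odd with $g'>0$. A calculation using (A2) gives

$$Eg-\lambda(EG_*)'=\beta(1-\lambda^2)\int(\cosh h\cosh b+\lambda\sinh h\sinh b)^{\beta-1}\cosh h\sinh b\;\rho_*^{*q}(db).$$

The contributions of $b>0$ and $-b$ add to a positive multiple of

$$\cosh^\beta h\,\big[(1+\lambda\tanh b\tanh h)^{\beta-1}-(1-\lambda\tanh b\tanh h)^{\beta-1}\big],$$

which has positive derivative in $h$. Convolving with $z^{-1}\rho_*^{*(q-1)}$ shows that $Kg-\lambda g$ has positive derivative on $U$.

Hence $Kg-(\lambda+\eta)g$ is nondecreasing for some $\eta>0$, and by iteration so is $K^ng-(\lambda+\eta)^ng$. For large $C$, the function $K^n(Cf_*-g)=C\gamma^nf_*-K^ng$ is also nondecreasing. Adding the two and letting $n\to\infty$ gives $\gamma\ge\lambda+\eta$. ∎

### 3. The solvable cases

The limit argument above identifies $\gamma$ with the eigenvalue of any smooth odd eigenfunction with positive derivative. Let $q=2$ and $s=s(\rho_*)$.

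For $\beta=2$, we have $Kg_1=\lambda(1+s)g_1/(1+s^2)$ and $1+s^2=2\lambda^2$. This gives (2).

For $\beta=3$,

$$Kg_1=\lambda\,\frac{(1+2s)g_1+sg_3}{1+3s^2},\qquad Kg_3=\lambda^3\,\frac{3sg_1+g_3}{1+3s^2},$$

so $\gamma$ is the Perron eigenvalue of this $2\times2$ system. At $\lambda^2=2\sqrt3-3$ we have $s=\lambda^2/3$ by Appendix E, and $\gamma\approx0.8563$.

## Appendix D: Proof of the phase diagram

### 1. High temperature

At $\beta=2$, the combination rule in the proof of Lemma 2 gives exactly

$$s(\nu*\nu')=\frac{s(\nu)+s(\nu')}{1+s(\nu)s(\nu')}.$$

Hence $s_{n+1}=\lambda^2\tanh(q\operatorname{artanh}s_n)<q\lambda^2s_n$. If $q\lambda^2\le1$, this map has no positive fixed point, so $s_n\to0$. By Lemma 4(c), the language is forgetful for all $\beta\le2$.

If $q\lambda^2>1$, Lemma 2 shows at every $\beta$ that $s_n>0$, and that $s_{n+1}>s_n$ whenever $s_n$ is small. So $s_n\not\to0$, which proves (d).

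### 2. Low temperature

The largest atom $\bar u_n$ of $\rho_n$ satisfies $\bar u_{n+1}=\psi(q\bar u_n)$. On $u\ge0$, the map $u\mapsto\psi(qu)$ is increasing and strictly concave, with slope $q\lambda$ at $0$. If $q\lambda\le1$, then $\bar u_n\to0$, which proves (a).

If $q\lambda>1$, then $\bar u_n$ decreases strictly to the positive fixed point $\bar u$. Choose $b$ with $(q-1)\bar u<b<q\bar u$, and put $\theta=\psi(b)<\bar u$. Then $\psi(q\theta)>\theta$, so $q\theta>b$.

Let $p_n=\rho_n(|u|\ge\theta)$. A new message is smaller than $\theta$ in size only if $|h|<b$. If all $q$ incoming messages have the same sign and size at least $\theta$, then $|h|\ge q\theta$. Comparing the weights of these events gives

$$\frac{1-p_{n+1}}{p_{n+1}}\le\frac{1}{2(p_n/2)^q}\Big(\frac{w(b)}{w(q\theta)}\Big)^\beta.$$

For large $\beta$, induction from $p_0=1$ gives $1-p_n\le4^qe^{-c\beta}\le1/2$. So the language is retentive, and $\rho_*(|u|<\theta)\le4^qe^{-c\beta}$.

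In (C1), $|\psi(h)|\ge\theta$ implies $|h|>(q-1)\bar u$, which forces $u_1h>0$. Since $|f_*|$ increases with $|u|$, we get $\gamma\ge1-2\rho_*(|u|<\theta)$. This proves $k(T)\le Ce^{-c/T}$.

### 3. The critical temperature

Let $2<k_1<4$. By Lemma 4(c) and the preceding two steps, the forgetful values of $\beta$ form a bounded interval containing $(0,2]$.

Lemma 2 gives $s_{n+1}\le(q\lambda^2+Cs_n)s_n$, with $q\lambda^2<1$. So the language is forgetful exactly when some $s_n$ is below a small threshold, which can be chosen locally uniformly in $\beta$. Each $s_n$ is continuous in $\beta$, so the interval is open. It is therefore $(0,\beta_c)$ with $2<\beta_c<\infty$.

### 4. The endpoint $k_1=2$

Fix $\beta>2$. We show that the language is retentive whenever $q\lambda^2\le1$ is close enough to $1$. This completes (b) and (c).

Let $0.99\le q\lambda^2\le1$, so that $q\lambda^4\le1/2$, and put $v_n=r(\rho_n)/s_n^2$. By Lemma 2 there is a $C_1$ such that, for every small enough $\eta>0$, the inequality $s_n\le\eta$ implies

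$$s_{n+1}\ge0.9s_n,\qquad v_{n+1}\le\tfrac23v_n+C_1.$$

Suppose that $s_n\to0$. At the first $n$ with $s_n\le\eta$, we have $s_n\ge c\eta$ and $v_n\le1/(c\eta)$. After $\ell$ more steps, with $\ell$ independent of $\lambda$, we have $v_n\le3C_1+1$ and $0.9^\ell c\eta\le s_n\le\eta$. If $\eta$ was chosen small enough, Lemma 2 then gives

$$s_{n+1}/s_n\ge q\lambda^2\,[1+(\beta-2)s_n/2].$$

This exceeds $1$ when $q\lambda^2$ is close to $1$, contradicting Lemma 4(b). ∎

## Appendix E: Proof of the crossover bounds

### 1. One number controls the recursion

Take $\rho_*,F_*,G_*,\mu$ and $R$ at $\beta_c$, and rescale $G_*$ so that $\int G_*\,d\rho_*=1$. For a probability measure $\rho$, put

$$\zeta=\frac{\rho}{\int G_*\,d\rho}-\rho_*,\qquad y(\rho)=\int F_*\,d\zeta=\frac{\int F_*\,d\rho}{\int G_*\,d\rho}.$$

Note that $\int G_*\,d\zeta=0$.

Suppose $\rho$ lies above or below $\rho_*$ in the order $\succeq_{\beta_c}$. For even $\phi\in C^2(U)$, Lemma 5 shows that both pairs $(C\|\phi\|_{C^2}F_*\pm\phi,\,G_*)$ are admissible. Hence

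$$\Big|\int\phi\,d\zeta\Big|\le C\|\phi\|_{C^2}\,|y(\rho)|.\tag{E1}$$

By symmetry of $\zeta$, this holds for all $\phi\in C^2(U)$.

Expand $(\rho_*+\zeta)^{*q}$, and integrate $z^{-1}EF_*$ and $z^{-1}EG_*$ against it, with $z$ taken at $\rho_*$. By (E1), applied to one variable at a time, a term with $j$ factors $\zeta$ is $O(|y|^j)$. The two integrals are therefore $q\mu y+O(y^2)$ and $1+O(y^2)$. For small $|y|$ this gives

$$y(R\rho)=q\mu\,y(\rho)+O(y(\rho)^2).\tag{E2}$$

At $\beta_c$, the numbers $y(\rho_n)$ decrease to $0$. They are positive by (E1), because $\rho_n$ has an atom at $\bar u_n>\bar u$ and so differs from $\rho_*$. Equation (E2) therefore forces $q\mu\le1$.

### 2. The lower bound

Let $\beta=\beta_c-\varepsilon$, so that $\varepsilon\asymp T-T_c$, and put $\sigma_n=R_\beta^n\rho_*$. Lemma 4 gives $\rho_*\succeq_{\beta_c}\sigma_n$.

Changing $\beta_c$ to $\beta$ changes $y(R\rho)$ by $O(\varepsilon)$, uniformly in $\rho$. So $Y_n=|y(\sigma_n)|$ satisfies $Y_0=0$ and, while it is small,

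$$Y_{n+1}\le Y_n+C(Y_n^2+\varepsilon).$$

By induction, $Y_n\le2Cn\varepsilon\le\sqrt\varepsilon$ for all $n\le n_\varepsilon:=1/(2C\sqrt\varepsilon)$.

Lemma 4 also gives

$$\rho_n^{(\beta_c)}\succeq_{\beta_c}\rho_n^{(\beta)}\succeq_\beta\sigma_n.$$

Let $\varepsilon\to0$ and $n\to\infty$ with $n\le n_\varepsilon$. Both outer measures tend to $\rho_*$, the right one by (E1). Testing with $(g_{2j},g_0)$ shows that $\rho_n^{(\beta)}$ tends to $\rho_*$ as well.

Put $\gamma'=q^{-k/4}$, which is smaller than the eigenvalue $\gamma$ at $\beta_c$. For some $n_0$ and all small $\varepsilon$, it follows that $K_nf_*-\gamma'f_*$ is nondecreasing for $n_0\le n\le n_\varepsilon$, where $K_n$ is taken at $\beta$. By (A4), and Lemma 1 for the first $n_0$ steps, $a_n\ge c\gamma'^n$ for all $n\le n_\varepsilon$. Lemma 1 now gives the first claim of Theorem 3.

### 3. The solvable grammar

Let $q=2$ and $\lambda^2=2\sqrt3-3$, and put $s_*=\lambda^2/3$. The map (3) is increasing on $[0,1]$, and

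$$s-\Phi(s)=\frac{3s(s-s_*)^2}{1+3s^2}.$$

At $\beta=3$, the sequence $s_n$ therefore decreases from $\lambda^2$ to $s_*$, and the language is retentive.

Now let $\beta=3-\varepsilon$ with $0<\varepsilon\le1$. Let $\hat s$ be the functional $s$ defined with exponent $3$, so that $\hat s\asymp s$ and $\hat s(R_3\rho)=\Phi(\hat s(\rho))$.

For $2\le\beta'\le3$, the derivative of $\hat s(R_{\beta'}\rho)$ in $\beta'$ is the covariance of $\lambda^2\tanh^2h$ and $\log w(h)$. It is taken under a law whose density with respect to $\rho*\rho$ is $\asymp1$. On $[-2J,2J]$, both functions have derivative $\asymp1$ with respect to $h^2$. Writing the covariance with two independent copies of $h$ bounds it below by

$$c\operatorname{Var}_{\rho*\rho}(h^2)\ge4c\Big(\int u^2\,d\rho\Big)^2.$$

Consequently $\hat s_n=\hat s(\rho_n^{(\beta)})$ satisfies

$$\hat s_{n+1}\le\Phi(\hat s_n)-c\,\varepsilon\,\hat s_n^2.$$

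While $\hat s_n\ge s_*/2$, each step lowers it by at least $c[(\hat s_n-s_*)^2+\varepsilon]$. It therefore spends $O(\varepsilon^{-1/2})$ steps within $\sqrt\varepsilon$ of $s_*$. It spends $O(1+2^{-j}\varepsilon^{-1/2})$ steps at distances between $2^j\sqrt\varepsilon$ and $2^{j+1}\sqrt\varepsilon$. Summing over $j$, it falls below $s_*/2$ within $O(\varepsilon^{-1/2})$ steps, and after that it decays geometrically at a rate independent of $\varepsilon$.

So the language is forgetful for $\beta<3$, which gives $T_c=1/3$. Moreover $\sum_ns_n\le C\varepsilon^{-1/2}$. Lemma 1 yields $a_n\le\lambda^n\exp(C/\sqrt\varepsilon)$, and with it the second claim of Theorem 3. ∎

## References

[1] H. W. Lin and M. Tegmark, Entropy **19**, 299 (2017); arXiv:1606.06737.

[2] T. Mora and W. Bialek, J. Stat. Phys. **144**, 268 (2011).

[3] A. Karan and Y. Du, arXiv:2510.14901 (2025).

[4] J.-M. Stéphan, G. Misguich and V. Pasquier, Phys. Rev. B **82**, 125455 (2010).

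[5] K. Nakaishi, Y. Nishikawa and K. Hukushima, arXiv:2406.05335 (2024).

[6] Y. Toji, J. Takahashi, V. Roychowdhury and H. Miyahara, arXiv:2604.00947 (2026).

[7] M. Kühn and B. Rosenow, arXiv:2610.24334 (2026).

[8] H. Kesten and B. P. Stigum, Ann. Math. Statist. **37**, 1463 (1966).

[9] P. M. Bleher, J. Ruiz and V. A. Zagrebnov, J. Stat. Phys. **79**, 473 (1995).

[10] J. Gaitonde, F. Koehler, E. Mossel, J. Shin and A. Sly, arXiv:2605.13687 (2026).

[11] B. Simon, Commun. Math. Phys. **77**, 111 (1980); E. H. Lieb, Commun. Math. Phys. **77**, 127 (1980).

[12] R. B. Griffiths, J. Math. Phys. **8**, 478 (1967); D. G. Kelly and S. Sherman, J. Math. Phys. **9**, 466 (1968).

[13] D. Sherrington, J. Phys. A **13**, 637 (1980).

[14] J. M. Kosterlitz, J. Phys. C **7**, 1046 (1974).

[15] M. Hinczewski and A. N. Berker, Phys. Rev. E **73**, 066126 (2006).

[16] D. B. Kaplan, J.-W. Lee, D. T. Son and M. A. Stephanov, Phys. Rev. D **80**, 125005 (2009).

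[17] M. Mézard and G. Parisi, Eur. Phys. J. B **20**, 217 (2001).

[18] M. Mézard and A. Montanari, J. Stat. Phys. **124**, 1317 (2006).

[19] J. T. Chayes, L. Chayes, J. P. Sethna and D. J. Thouless, Commun. Math. Phys. **106**, 41 (1986).

[20] M. G. Krein and M. A. Rutman, Uspekhi Mat. Nauk **3**, no. 1, 3 (1948).
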